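# ON THE REDUCTION OF A TWO-CLOCK MAXIMAL MONOTONE SYSTEM TO A SINGLE INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi and Saïdi solved a system of two maximal monotone inclusions, differentiated with respect to a continuous clock $\rho$ and to $t$, respectively. They stated that it cannot be reduced to one inclusion for the measure $dt+d\rho$. We determine how far this statement can be taken, for reductions on balls of the same state space that keep the integral term. With $dt+d\rho$ and a Carathéodory perturbation, all systems with clock $\rho$ are reducible exactly when the density of $d\rho$, restricted to some set of full measure, is continuous. With a better choice of measure, every system is reducible. If the perturbation must be Lipschitz with an integrable constant, there are obstructions that no choice of measure removes. All clocks carried by a perfect null set with gap lengths $\ell_n$ admit such reductions if and only if $\sum\ell_n^{2/5}<\infty$. If the measure must also dominate the added variation of the operator, the criterion becomes $\sum 1/\log(eT/\ell_n)<\infty$, where $T$ is the time horizon.

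2020 *Mathematics Subject Classification.* Primary: 34A60; Secondary: 34G25, 47H05.

*Key words and phrases.* Maximal monotone operator, pseudo-distance, singular measure, Yosida approximation, dry friction.

## 1. Introduction and background material

The subject of this paper is the system

$$
\begin{cases}
-\dfrac{du}{d\rho}(t)\in B_1(t)u(t)+\displaystyle\int_0^t f_1(t,s,x(s),u(s))\,d\rho(s) & d\rho\text{-a.e. on } I=[0,T],\\[2mm]
-\dot x(t)\in B_2(t)x(t)+f_2(t,x(t),u(t)) & \text{a.e. on } I,
\end{cases}\tag{1.1}
$$

posed in a real separable Hilbert space $H$, with maximal monotone operators $B_i(t)$ and a continuous nondecreasing function $\rho$. Abdi and Saïdi [1] obtain solutions by discretization. They motivate this by stating, without proof, that (1.1) cannot be written as

$$-\frac{dV}{d\nu}(t)\in B(t)V(t)+h(t,V(t)),\qquad V=(u,x),$$

with $d\nu=dt+d\rho$, so that the theorem of [3] is unavailable.

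Passing to a common measure multiplies $B_1$ and $B_2$ by measurable densities, which may destroy their bounded variation in time. But this excludes only the obvious choice of $B$. One may still move continuous terms between $B$ and $h$, and one may change $\nu$.

Our first contribution is a construction. An average of Yosida approximations hides any bounded nonnegative upper semicontinuous coefficient inside a family of bounded variation, up to a continuous perturbation. This leads to an exact criterion for the measure $dt+d\rho$, which confirms the statement of [1] for every nonconstant singular $\rho$. It also shows that the statement cannot be extended to arbitrary measures, since a suitable $\nu$ always exists (Theorem 2.3).

Our second contribution consists of lower bounds and matching constructions for Lipschitz perturbations, as required by existence and uniqueness theorems such as [2, Theorem 3.1]. The lower bounds hold for every choice of $\nu$ (Theorem 3.1), and they give two exact criteria (Theorem 3.2). For example, the self-similar Cantor function of dimension $d$ admits Lipschitz reductions exactly when $d<2/5$.

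Throughout, the state space remains $H\times H$, reductions hold on balls of arbitrary radius, and the integral term is carried along. The negative results already hold for $H=\mathbb R$ and $f_1=f_2=0$.

For inclusions with one clock we refer to [3, 8, 9], and to [7] for Volterra terms. The measure $dt+d\rho$ is used in [2], where the density multiplies only the perturbation. The closest negative result known to us is [5, Example 10], a well-posed inclusion whose operators are at infinite pseudo-distance. It concerns one given family of operators, whereas we must exclude all decompositions and all changes of measure. We know of no earlier criterion for reducibility.

Section 2 treats continuous perturbations and Section 3 treats Lipschitz ones. We first fix the terminology.

A *clock* is a continuous nondecreasing function $\nu$ on $I$ with $\nu(0)=0$. We write $\nu[E]$ for the $d\nu$-measure of a set, $|E|$ for its Lebesgue measure, and $\nu_{s,t}=|\nu(t)-\nu(s)|$. The normal cone of a convex set $D$ is $N_D$. The letter $C$ denotes constants that may change from line to line.

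**Definition 1.1.** The pseudo-distance [9] of two maximal monotone operators is

$$\operatorname{dis}(A,A')=\sup\Big\{\frac{\langle v-v',w'-w\rangle}{1+\|v\|+\|v'\|}:\ v\in Aw,\ v'\in A'w'\Big\}.$$

Given a clock $\sigma$, a family of maximal monotone operators is *$\sigma$-regular* if, for some $c>0$,

$$\operatorname{dis}(A(t),A(s))\le\sigma_{s,t},\qquad \|A^0(t)w\|\le c(1+\|w\|)\quad\text{for } w\in \mathrm D(A(t)).$$

Here $A^0$ is the minimal section. A pair $(B_1,B_2)$ is *admissible* if $B_1$ is $\rho$-regular and $B_2$ is $\alpha$-regular for an absolutely continuous clock $\alpha$. The pairs considered in [1, Theorem 2.1] are admissible.

**Lemma 1.2.** [4] *Let $A$ be maximal monotone.*

1. *Its graph is sequentially strongly-weakly closed. Its values and $\overline{\mathrm D(A)}$ are convex.*
2. *If $\mathrm D(A)$ is bounded, then $A$ is onto.*
3. *If $A'$ is maximal monotone and $\mathrm D(A)$ meets the interior of $\mathrm D(A')$, then $A+A'$ is maximal monotone. This applies to every continuous monotone $A':H\to H$.*
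4. *For $r>0$, the Yosida approximation $A_r$ is monotone and $1/r$-Lipschitz, and $A_rw\in A(w-rA_rw)$.*

**Lemma 1.3.** [8, 9] *The Hausdorff distance between $\mathrm D(A)$ and $\mathrm D(A')$ is at most $\operatorname{dis}(A,A')$.*

Consequently, the domains $D(t)$ of a $\sigma$-regular family are closed and convex, and

$$\langle n,w'-w\rangle\le\|n\|\,\sigma_{s,t}\qquad\text{for } n\in N_{D(t)}(w),\ w'\in D(s).\tag{1.2}$$

A solution of an inclusion is always absolutely continuous with respect to its clock, and lies in the domain of the operator at every time.

**Definition 1.4.** A *reduction of radius $R$* of an admissible pair consists of

- a clock $\nu$ with $d\rho=\theta_1d\nu$ and $dt=\theta_2d\nu$;
- a family $B$ on $H\times H$ that is $\sigma$-regular for some clock $\sigma$;
- a map $h(t,V)$ of linear growth, Borel in $t$ and continuous in $V$.

We require that, for all bounded Borel $g_1,g_2:I\to H$, the problems

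$$-\frac{du}{d\rho}\in B_1(t)u+g_1,\qquad-\dot x\in B_2(t)x+g_2\tag{1.3}$$

and

$$-\frac{dV}{d\nu}\in B(t)V+h(t,V)+(\theta_1g_1,\theta_2g_2)\tag{1.4}$$

have the same solutions with $\sup_I\|V\|<R$.

The reduction is *Lipschitz* if $h(t,\cdot)$ is $L(t)$-Lipschitz for $d\nu$-a.e. $t$, with $L\in L^1(d\nu)$. It is *dominated* if one can take $\sigma=C(\nu+\alpha)$. The clock $\rho$ *admits* reductions of a given kind if every admissible pair, in every $H$, has one of every radius.

Our counterexamples use the *friction pair*: $H=\mathbb R$, $B_1=B_2=\partial|\cdot|$ and $\alpha=0$. It is admissible for every $\rho$, and its domains are ball-compact. Reductions of this pair are always understood to have radius $R\ge3+T+\rho(T)$.

**Definition 1.5.** A *profile controlled by the clock $\tau$* is a pair of Borel functions $\kappa:I\to[0,1]$ and $r:I\times\,]0,1[\,\to[0,\infty[$ such that

$$(\kappa(t)-\kappa(s))^2+\int_0^1\Big(\sqrt{r(t,\xi)}-\sqrt{r(s,\xi)}\Big)^2d\xi\le\tau_{s,t}\qquad(s,t\in I).$$

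Its *weight* and its *cost* are

$$\theta(t)=\kappa(t)\,|\{\xi:r(t,\xi)=0\}|,\qquad \Lambda(t)=\int_{\{r(t,\cdot)>0\}}\frac{d\xi}{r(t,\xi)}\in[0,\infty].$$

## 2. Main result

All our reductions come from the first lemma below, and all obstructions from the second.

**Lemma 2.1.** *Let $\nu$ be a clock with $d\rho=\theta_1d\nu$ and $dt=\theta_2d\nu$. Suppose that $\theta_1,\theta_2$ are the weights of profiles controlled by $\tau$, with costs $\Lambda_1,\Lambda_2$. Then every admissible pair has a reduction $(\nu,B,h)$ of any given radius $R$, with*

$$\sigma=C(\nu+\alpha+\tau),\qquad \mathrm D(B(t))=\mathrm D(B_1(t))\times\mathrm D(B_2(t)).$$

*The Lipschitz constant of $h(t,\cdot)$ is at most $1+\Lambda_1(t)+\Lambda_2(t)$.*

*Proof.* In the first two parts, $A$ is an $\eta$-regular family with domains $D(t)$, and $(\kappa,r)$ is a profile controlled by $\tau$, with weight $\theta$ and cost $\Lambda$.

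**Part 1: Truncation.** By Lemma 1.3, $R_1=\sup_t\operatorname{dist}(0,D(t))$ is finite. Choose $M>c(1+R+R_1)$, let $U$ be the closed ball of radius $M$ about the origin, and form the parallel sum

$$F(t)=\big(A(t)^{-1}+N_U\big)^{-1}.$$

The range of $A(t)$ meets the interior of $U$. By Lemma 1.2, $F(t)$ is maximal monotone and everywhere defined, with values in $U$. The monotonicity of $N_U$ gives

$$\langle a-a',w'-w\rangle\le(1+2M)\eta_{s,t}\qquad\text{for } a\in F(t)w,\ a'\in F(s)w'.\tag{2.1}$$

We claim that

$$A(t)w=F(t)w+N_{D(t)}(w)\qquad\text{for }\|w\|<R.\tag{2.2}$$

Both $A(t)$ and $F(t)+N_{D(t)}$ are maximal monotone with domain $D(t)$. Both contain $A^0(t)w$ at every $w\in D(t)$ with $\|w\|<R$. Call them $P$ and $P'$, in either order. Let $a\in Pw$ with $\|w\|<R$, and let $b\in P'v$. Put $w_\varepsilon=w+\varepsilon(v-w)$. For small $\varepsilon>0$, monotonicity gives

$$\langle b,v-w\rangle\ge\langle A^0(t)w_\varepsilon,v-w\rangle\ge\langle a,v-w\rangle.$$

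Since $P'$ is maximal, $a\in P'w$. This proves (2.2).

**Part 2: Averaging.** Write $F_0=F$. Let $a\in F_p(t)w$ and $a'\in F_q(s)w'$, where $p\ge q\ge0$. Applying (2.1) at $w-pa$ and $w'-qa'$ yields

$$\langle a-a',w'-w\rangle\le(1+2M)\eta_{s,t}-p\|a-a'\|^2+(p-q)M\|a-a'\|.$$

Taking $w=w'$ shows that $(t,p)\mapsto F_p(t)w$ is continuous for $p>0$. Maximizing over $\|a-a'\|$ and using $(p-q)^2\le4p(\sqrt p-\sqrt q)^2$, we obtain

$$\langle a-a',w'-w\rangle\le(1+2M)\eta_{s,t}+M^2(\sqrt p-\sqrt q)^2.\tag{2.3}$$

By symmetry, (2.3) holds for all $p,q\ge0$. Define

$$Y(t,w)=w+\kappa(t)\int_{\{r(t,\cdot)>0\}}F_{r(t,\xi)}(t)w\,d\xi,\qquad \widehat A(t)=N_{D(t)}+\theta(t)F(t)+Y(t,\cdot).$$

The map $Y$ is Borel in $t$ and satisfies $\|Y(t,w)\|\le\|w\|+M$. In $w$ it is monotone, it is continuous by dominated convergence, and its Lipschitz constant is at most $1+\Lambda(t)$. Hence $\widehat A(t)$ is maximal monotone with domain $D(t)$.

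Every $v\in\widehat A(t)w$ has the form

$$v=n+w+\kappa(t)b,\qquad n\in N_{D(t)}(w),\quad b=\int_0^1a(\xi)\,d\xi,\quad a(\xi)\in F_{r(t,\xi)}(t)w.$$

Here $\|b\|\le M$, so $\|\widehat A^0(t)w\|\le\|w\|+M$. Moreover,

$$\|n\|=\operatorname{dist}(v-\kappa(t)b,D(t))\le\|v\|+M+R_1.$$

Decompose $v'\in\widehat A(s)w'$ in the same way. By (1.2) and the integral of (2.3) over $\xi$,

$$
\begin{aligned}
\langle v-v',w'-w\rangle&\le(\|n\|+\|n'\|)\eta_{s,t}+\kappa(t)\langle b-b',w'-w\rangle\\
&\quad+M|\kappa(t)-\kappa(s)|\,\|w-w'\|-\|w-w'\|^2\\
&\le(\|n\|+\|n'\|+1+2M)\eta_{s,t}+M^2\tau_{s,t}.
\end{aligned}
$$

Thus $\widehat A$ is $C(\eta+\tau)$-regular.

**Part 3: Equivalence.** Apply the construction to $B_1$ and $B_2$. Put

$$B=\widehat B_1\times\widehat B_2,\qquad h(t,u,x)=-(Y_1(t,u),Y_2(t,x)).$$

Since $d\rho\le d\nu$, the family $B$ is $C(\nu+\alpha+\tau)$-regular.

Write $u'=du/d\nu$. By (2.2), on the ball of radius $R$ the first component of (1.4) reads

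$$-u'\in\theta_1(B_1(t)u+g_1)\ \text{ where }\theta_1>0,\qquad -u'\in N_{\mathrm D(B_1(t))}(u)\ \text{ where }\theta_1=0.$$

Every solution of (1.3) satisfies this. For the converse, it suffices to show that $u'=0$ almost everywhere on $\{\theta_1=0\}$. For $d\nu$-a.e. $t$ in this set and all $s<t$, (1.2) gives

$$\langle u'(t),u(t)-u(s)\rangle\le\|u'(t)\|\,\rho_{s,t}.$$

Divide by $\nu_{s,t}$ and let $s\uparrow t$. The differentiation theorem gives $\|u'\|^2\le\|u'\|\theta_1=0$ almost everywhere on the set. The argument for $x$ is the same, because $d\alpha/d\nu=\dot\alpha\,\theta_2$. □

**Lemma 2.2.** *Let $(\nu,B,h)$ be a reduction of the friction pair, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. There is a Borel set $S$ of full $d\nu$-measure on which $\theta_1,\theta_2$ are bounded, and such that*

$$\theta_i(t)-\theta_i(s)\le\frac{C\sigma_{s,t}}{\varepsilon}+\frac12\|h(s,\varepsilon e_i)-h(s,-\varepsilon e_i)\|\tag{2.4}$$

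*for $s,t\in S$, $0<\varepsilon\le1$ and $i=1,2$. If the reduction is Lipschitz, one can also arrange that, for some $L_*\in L^1(d\nu)$,*

$$\big(\theta_i(t)-\theta_i(s)\big)_+^2\le L_*(s)\,\sigma_{s,t}\qquad(s,t\in S).\tag{2.5}$$

*Proof.* We use only the unforced solutions

$$u(t)=\operatorname{sgn}(u_0)(|u_0|-\rho(t))_+,\qquad x(t)=\operatorname{sgn}(x_0)(|x_0|-t)_+,$$

with rational initial data of norm less than $R$. There are countably many, and at each time their values are dense in $[-2,2]^2$. Hence, for $t$ in a set $S$ of full measure,

$$(\theta_1(t)\operatorname{sgn}u,\ \theta_2(t)\operatorname{sgn}x)-h(t,V)\in B(t)V$$

for a dense set of points $V=(u,x)$ of this square lying off the axes. The graph of $B(t)$ is closed, its values are convex, and $h(t,\cdot)$ is continuous. It follows that the square lies in $\mathrm D(B(t))$, and that

$$\pm\theta_i(t)e_i-h(t,\pm\varepsilon e_i)\in B(t)(\pm\varepsilon e_i)\qquad(0\le\varepsilon\le1).\tag{2.6}$$

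If $\|V\|\le1$ and $0\ne v\in B(t)V$, monotonicity against the point $V+v/\|v\|$ gives $\|v\|\le3c$. Thus the vectors in (2.6) have norm at most $3c$. Taking $\varepsilon=0$ shows that $\theta_i\le3c$ on $S$.

Now insert in the pseudo-distance the pairs (2.6) for $(t,0)$ and for $(s,\varepsilon)$:

$$\varepsilon(\theta_i(t)-\theta_i(s))\pm\varepsilon\langle h(s,\pm\varepsilon e_i)-h(t,0),e_i\rangle\le(1+6c)\sigma_{s,t}.$$

Adding the two inequalities cancels $h(t,0)$ and gives (2.4).

In the Lipschitz case, discard a null set and increase $L$ so that $L\ge1+C\sigma(T)$. The right side of (2.4) is at most $C\sigma_{s,t}/\varepsilon+L(s)\varepsilon$. Taking the infimum over $\varepsilon\in\,]0,1]$ gives (2.5) with $L_*=4CL$. □

**Theorem 2.3.** *Let $\rho$ be a clock.*

(a) *Every admissible pair has reductions of every radius in which $B$ is $\nu$-regular.*

(b) *The clock $\rho$ admits reductions with $d\nu=dt+d\rho$ if and only if the restriction of $d\rho/d\nu$ to some set of full $d\nu$-measure is continuous. In that case they can be chosen dominated. Otherwise the friction pair has no reduction with this measure. The latter happens for every nonconstant singular $\rho$.*

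*Proof.* **Part 1: Semicontinuous weights.** Let $\nu$ be strictly increasing and let $\theta:I\to[0,1]$ be upper semicontinuous. Put $\kappa=1$ and

$$r(t,\xi)=\min\big(1,\ \inf\{\nu_{s,t}:\theta(s)\ge\xi\}\big).$$

This function is continuous in $t$ and monotone in $\xi$, hence Borel. The sets $\{\theta\ge\xi\}$ are compact, so $r(t,\xi)=0$ exactly when $\xi\le\theta(t)$. Also,

$$\Big(\sqrt{r(t,\xi)}-\sqrt{r(s,\xi)}\Big)^2\le|r(t,\xi)-r(s,\xi)|\le\nu_{s,t}.$$

Thus $\theta$ is the weight of a profile controlled by $\nu$.

**Part 2: Proof of (a).** Put $d\mu=dt+d\rho+d\alpha$, $\phi_1=d\rho/d\mu$ and $\phi_2=dt/d\mu$, with $0\le\phi_i\le1$. By Lusin's theorem there are increasing compact sets $K_n$ such that $\mu[I\setminus K_n]\le4^{-n}$ and both $\phi_i|_{K_n}$ are continuous. Set

$$\omega=\sum_{n\ge1}2^{-n}\mathbf 1_{K_n},\qquad d\nu=\frac{d\mu}{\omega}.$$

Since $\omega\ge2^{-n}$ on $K_n$, the measure $d\nu$ is finite. It also satisfies $d\nu\ge d\mu$. The densities

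$$\theta_i=\sum_{n\ge1}2^{-n}\phi_i\mathbf 1_{K_n}$$

are uniformly convergent sums of upper semicontinuous functions. Part 1 and Lemma 2.1 give a reduction with $\sigma=C\nu$, where we may assume $C\ge1$. Finally, replace $(\nu,B,h)$ by $(C\nu,B/C,h/C)$. Dividing operators by $C$ does not increase their pseudo-distance, so (a) follows.

**Part 3: Proof of (b).** Here $\theta_1+\theta_2=1$. Suppose that $\theta_1|_S$ is continuous, where $S$ has full measure and is therefore dense. The functions

$$t\longmapsto\lim_{\delta\downarrow0}\ \sup\{\theta_i(s):s\in S,\ |s-t|<\delta\}$$

are upper semicontinuous and equal $\theta_i$ on $S$. Part 1 and Lemma 2.1 give dominated reductions.

Conversely, suppose that the friction pair has a reduction. In (2.4), let $t\to s$ within $S$ and then $\varepsilon\to0$. Both $\theta_1|_S$ and $1-\theta_1|_S$ are upper semicontinuous, so $\theta_1|_S$ is continuous.

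If $\rho$ is singular, then $\theta_1=0$ Lebesgue-almost everywhere, hence on a dense subset of $S$. Continuity then forces $\rho=0$. □

**Corollary 2.4.** *Let $(B_1,B_2)$ be admissible and let $R>0$. Let $f_1,f_2$ be Borel in the time variables, continuous in the state, and of linear growth. Then the solutions of (1.1) with $\sup_I\|V\|<R$ are those of a single inclusion*

$$-\frac{dV}{d\nu}\in B(t)V+\widetilde h(t,V)+\int_0^tk(t,s,V(s))\,d\nu(s)$$

*that obey the same bound. Here $B$ is $\nu$-regular with domain $\mathrm D(B_1(t))\times\mathrm D(B_2(t))$, and $\widetilde h,k$ have the three properties assumed of $f_1,f_2$.*

*Proof.* Take the reduction constructed for Theorem 2.3(a). Put $\widetilde h=h+(0,\theta_2f_2)$ and $k=(\theta_1(t)\theta_1(s)f_1,0)$. For a given continuous $V$, apply Definition 1.4 with $g_1,g_2$ equal to the perturbations of (1.1) evaluated along $V$. □

## 3. The problem with Lipschitz perturbations

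Inequality (2.5) is a one-sided fractional version of Hajłasz's pointwise inequality [6]. We use it to derive conditions on $\rho$ in which $\nu$, $\sigma$ and $L$ no longer appear. The dyadic chaining and the logarithmic cut-offs below are adapted from standard arguments for critical Sobolev capacities. Put

$$\psi(\ell)=\frac1{\log(eT/\ell)},\qquad0<\ell\le T.$$

**Theorem 3.1.** *Let $\rho$ be a singular clock. If the friction pair has a Lipschitz reduction, then*

$$\sup\sum_n\big(\rho[J_n]^2\,|J_n|\big)^{2/9}<\infty.\tag{3.1}$$

*If it has a dominated Lipschitz reduction, then*

$$\sup\sum_n\big(\rho[J_n]^2\,\psi(|J_n|)\big)^{1/3}<\infty.\tag{3.2}$$

*The suprema are over finite families of disjoint nondegenerate compact intervals in $I$.*

*Proof.* Take $S$ and $L_*$ from Lemma 2.2, and define the finite measure $m[E]=\int_EL_*\,d\nu$. Since $\rho$ is singular, after shrinking $S$ the sets $E_i=S\cap\{\theta_i>0\}$ are disjoint. For an interval $J$, put

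$$a=\sup_{J\cap S}\theta_1,\qquad b=\sup_{J\cap S}\theta_2.$$

**Part 1: Proof of (3.1).** Let $G\subset J$ be Borel, and put $n_1=\nu[J\cap E_1]$ and $n_2=\nu[G\cap E_2]$. Then $\rho[J]\le an_1$ and $|G|\le bn_2$.

Since $\theta_1$ vanishes on $E_2$, (2.5) gives $a^2\le L_*(s)\sigma[J]$ for $s\in G\cap E_2$. Likewise $b^2\le L_*(s)\sigma[J]$ for $s\in J\cap E_1$. Integration yields

$$a^2n_2\le m[G]\,\sigma[J],\qquad b^2n_1\le m[J]\,\sigma[J].$$

Therefore

$$\rho[J]^4|G|^2\le(a^2n_2)^2(b^2n_1)\,n_1^3\le m[G]^2\,m[J]\,\sigma[J]^3\,\nu[J]^3.$$

Take ninth roots and apply Hölder's inequality. For disjoint intervals $J_n$ and Borel sets $G_n\subset J_n$, we get

$$\sum_n\big(\rho[J_n]^2|G_n|\big)^{2/9}\le C\,m\Big[\bigcup_nG_n\Big]^{2/9}.\tag{3.3}$$

The choice $G_n=J_n$ proves (3.1).

**Part 2: Proof of (3.2).** Absorbing a constant into $L_*$, we may use (2.5) with $\sigma=\nu$. Put $\lambda=\nu[J\cap E_2]$. Since $\theta_2$ is bounded, $\lambda\ge|J|/C$. Choose $s_0\in J\cap E_2$ with $L_*(s_0)\le m[J]/\lambda$, and set

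$$U_j=\{t\in J:\nu_{s_0,t}\le2^j\lambda\},\qquad a_j=\sup_{U_j\cap S}\theta_1.$$

Let $N\ge1$ be the first index with $U_N=J$. Then

$$N\le1+\log_2(\nu[J]/\lambda)\le C/\psi(|J|).$$

As $\theta_1(s_0)=0$, (2.5) gives $a_1^2\le2m[J]$. For $1\le j<N$ and $s\in U_j\cap S$, it gives

$$(a_{j+1}-a_j)^2\le3\cdot2^j\lambda\,L_*(s).$$

Because $U_j\ne J$, we have $\nu[U_j\setminus U_{j-1}]\ge2^{j-1}\lambda$. Averaging over this set, we obtain $(a_{j+1}-a_j)^2\le6m[U_j\setminus U_{j-1}]$. The Cauchy–Schwarz inequality now yields $a^2\le8N\,m[J]$. Since $\rho[J]\le a\nu[J]$,

$$\rho[J]^2\psi(|J|)\le C\,\nu[J]^2\,m[J].$$

Taking cube roots and applying Hölder's inequality proves (3.2). □

Both bounds lead to exact criteria.

**Theorem 3.2.** *Let $K\subset I$ be a perfect Lebesgue-null set containing $0$ and $T$. Let $G_n$ be its gaps, that is, the components of $I\setminus K$, and put $\ell_n=|G_n|$.*

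(a) *Every clock carried by $K$ admits Lipschitz reductions if and only if $\sum_n\ell_n^{2/5}<\infty$. In that case one can take $d\sigma\ll d\nu$.*

(b) *Every clock carried by $K$ admits dominated Lipschitz reductions if and only if $\sum_n\psi(\ell_n)<\infty$.*

*Proof.* **Part 1: Necessity.** Put $c_n=\ell_n^{2/5}$ in case (a) and $c_n=\psi(\ell_n)$ in case (b), and suppose that $\sum c_n=\infty$. For $j\ge1$, choose $n_j$ with $\Sigma_j=\sum_{n\le n_j}c_n\ge8^j$.

Since $K$ is perfect, the closed gaps are disjoint. Hence the sets $\overline{G_n}$, $n\le n_j$, have disjoint compact interval neighbourhoods $J_{j,n}$ in $I$. Each $K\cap J_{j,n}$ contains a nonempty perfect set, so it carries a nonatomic measure of mass $2^{-j}c_n/\Sigma_j$. Let $d\rho$ be the sum of all these measures. Then $\rho$ is a singular clock carried by $K$.

In case (a), the sum in (3.1) for the family $(J_{j,n})_n$ is at least $2^{-4j/9}\Sigma_j^{5/9}$. In case (b), the sum in (3.2) is at least $2^{-2j/3}\Sigma_j^{1/3}$. Both are unbounded in $j$, so Theorem 3.1 excludes the corresponding reduction of the friction pair.

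**Part 2: Sufficiency in (a).** Let $\rho$ be carried by $K$, and put $\gamma(t)=(\operatorname{dist}(t,K)/T)^{1/5}$. On each gap,

$$\int_{G_n}\big(|(\gamma^2)'|+\gamma^{-3}\big)\,dt\le C\ell_n^{2/5}.$$

The integral of $(\gamma^2)'$ over each whole gap is zero, and $\gamma=0$ on $K$. Hence $\gamma^2$ is absolutely continuous. Define

$$d\nu=d\rho+\frac{dt}{\gamma},\qquad d\tau=|(\gamma^2)'|\,dt.$$

Then $\theta_1=\mathbf 1_K$ and $\theta_2=\gamma$. These are the weights of the profiles $(\kappa,r)=(1,\gamma^2)$ and $(\kappa,r)=(\gamma,0)$. Both are controlled by $\tau$, because $(\gamma(t)-\gamma(s))^2\le|\gamma^2(t)-\gamma^2(s)|$.

Their costs are $\Lambda_1=\gamma^{-2}\mathbf 1_{I\setminus K}$ and $\Lambda_2=0$, and

$$\int_I\Lambda_1\,d\nu=\int_I\gamma^{-3}\,dt<\infty.$$

Lemma 2.1 gives the required reductions.

**Part 3: The clock in (b).** Now put $\gamma(t)=(\operatorname{dist}(t,K)/T)^{1/3}$. We have $\int_{G_n}dt/\gamma=C\ell_n^{2/3}$, which is summable, and $|(\gamma^2)'|=2/(3T\gamma)$ almost everywhere. As in Part 2, the profile $(\gamma,0)$ has weight $\gamma$ and cost zero. It is controlled by $C\nu$ whenever $d\nu\ge dt/\gamma$.

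For $k\ge0$, set

$$A_k=\frac{2^k}3,\qquad\lambda_k=e^{-2A_k},\qquad Q_k(\xi)=\lambda_kA_ke^{A_k\xi}.$$

Then $\lambda_{k+1}=\lambda_k^2$, $Q_k\le1$ on $[0,1]$, and $\int_0^1Q_k\le\lambda_k^{1/2}$.

Say that $G_n$ has *class $k$* if $2^k\le1/\psi(\ell_n)<2^{k+1}$, and let $N_k$ be the number of such gaps. Empty classes are omitted below. We have

$$\sum_k\frac{N_k}{A_k}<\infty,\qquad\int_G\frac{dt}\gamma\le C\lambda_k\quad\text{for every gap $G$ of class }k.\tag{3.4}$$

Let $P_k$ be the finite set of values taken by $\rho$ on the gaps of class $k$. Define a continuous function $\omega_k:I\to[0,1]$ by

$$\int_0^{\omega_k(t)}\xi Q_k(\xi)\,d\xi=\min\Big(\operatorname{dist}(\rho(t),P_k),\ \int_0^1\xi Q_k(\xi)\,d\xi\Big).$$

The image of $d\rho$ under $\rho$ is Lebesgue measure on $[0,\rho(T)]$. The function $\operatorname{dist}(\cdot,P_k)$ has at most $2N_k$ affine pieces, with slopes $\pm1$. Changing variables on these pieces gives, for Borel $\Phi\ge0$ and $s<t$,

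$$\int_{\{\omega_k<1\}}\Phi(\omega_k)\frac{d\rho}{\omega_k}\le2N_k\int_0^1\Phi\,Q_k\,d\xi,\qquad
\Big|\int_{\omega_k(s)}^{\omega_k(t)}Q_k\,d\xi\Big|\le\int_s^t\frac{d\rho}{\omega_k}.\tag{3.5}$$

Taking $\Phi=1$, we find

$$\sum_k\int_{\{\omega_k<1\}}\frac{d\rho}{\omega_k}\le2\sum_kN_k\lambda_k^{1/2}<\infty.$$

Put $\omega=\inf_k\omega_k$. By the last estimate, for $d\rho$-a.e. $t$ only finitely many $\omega_k(t)$ differ from $1$, so the infimum is attained. The same estimate shows that $1/\omega\in L^1(d\rho)$. Also, $\omega=0$ on every gap. Thus

$$d\nu=\frac{d\rho}\omega+\frac{dt}\gamma$$

defines a clock with $\theta_1=\omega$ and $\theta_2=\gamma$.

**Part 4: The profile in (b).** Let $\chi(y)=\min(1,y_+)^{1/4}$. Put $\kappa=1$ and

$$r_k(t,\xi)=Q_k(\xi)\,\chi\big(A_k(\xi-\omega_k(t))\big)^2,\qquad r=\sup_kr_k.$$

We have $r(t,\xi)=0$ exactly when $\xi\le\omega(t)$, so the weight is $\omega$. By Lemma 2.1, it remains to prove that this profile is controlled by $C\nu$ and has integrable cost.

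Fix $s\ne t$ and put $\delta=\nu_{s,t}$. Let $p\le p'$ be the numbers $\omega_k(s),\omega_k(t)$ in increasing order, and let $z=A_k(p'-p)$. By (3.5),

$$\Delta_k:=\int_p^{p'}Q_k\,d\xi=\lambda_ke^{A_kp}(e^z-1)\le\min(\delta,\lambda_k^{1/2}).$$

In particular, $z\le\delta/\lambda_k$. The substitution $y=A_k(\xi-p)$ gives

$$\mathcal E_k:=\int_0^1\Big(\sqrt{r_k(t,\xi)}-\sqrt{r_k(s,\xi)}\Big)^2d\xi\le\lambda_ke^{A_kp}\int_0^{z+1}e^y\big(\chi(y)-\chi(y-z)\big)^2dy.$$

For $z\ge1$, the last integral is at most $e^{z+1}\le C(e^z-1)$. For $z\le1$ it is at most $e^2z^{5/4}$, because $\chi(y)-\chi(y-z)$ lies in $[0,z^{1/4}]$ and has integral $z$. Hence

$$\mathcal E_k\le C\Delta_k\min(1,z)^{1/4}\le C\min(\delta,\lambda_k^{1/2})\,\min(1,\delta/\lambda_k)^{1/4}.$$

Since $\lambda_{k+1}/\lambda_k\le e^{-2/3}$, the indices with $\lambda_k\ge\delta$ contribute at most $C\delta$ to $\sum_k\mathcal E_k$. So do those with $\lambda_k^{1/2}\le\delta$. At most one index satisfies $\lambda_k<\delta<\lambda_k^{1/2}$. Consequently,

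$$\int_0^1\Big(\sqrt{r(t,\xi)}-\sqrt{r(s,\xi)}\Big)^2d\xi\le\sum_k\mathcal E_k\le C\nu_{s,t}.$$

The cost $\Lambda$ vanishes where $\omega=1$. If $\omega(t)=\omega_k(t)=p<1$, then

$$\Lambda(t)\le\int_p^1\frac{d\xi}{r_k(t,\xi)}\le\frac1{A_kQ_k(p)}\int_0^\infty\frac{e^{-y}\,dy}{\min(1,y)^{1/2}}\le\frac3{A_kQ_k(p)}.$$

On $K$, apply (3.5) with $\Phi=3/(A_kQ_k)$. On a gap of class $k$, take $p=0$ and use (3.4). This yields

$$\int_I\Lambda\,d\nu\le6\sum_k\frac{N_k}{A_k}+C\sum_k\frac{N_k}{A_k^2}<\infty,$$

which completes the proof. □

For $0<d<1$, construct a Cantor set of dimension $d$ from $I$ by repeatedly keeping the two end intervals of relative length $2^{-1/d}$. Its Cantor function $\rho_d$ gives mass $2^{-k}$ to each interval of level $k$.

**Corollary 3.3.**

(a) *The clock $\rho_d$ admits Lipschitz reductions if and only if $d<2/5$. In particular, for the middle-thirds Cantor function the friction pair has none.*

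(b) *Let $\rho$ be nonconstant and singular, with $\rho[J]=o(\psi(|J|))$ uniformly as $|J|\to0$. Then the friction pair has no dominated Lipschitz reduction. This covers all nonconstant singular Hölder clocks.*

(c) *For every $0<\beta<1$, some nonconstant singular clock with $\rho[J]\le4\psi(|J|)^\beta$ for all intervals $J$ admits dominated Lipschitz reductions.*

*Proof.* (a) Level $k$ has $2^k$ middle gaps, of length proportional to $2^{-k/d}$. For $d<2/5$, Theorem 3.2(a) applies.

Conversely, apply (3.3) to the intervals of level $k$ and their middle gaps. The left side is a fixed positive multiple of $2^{k(5-2/d)/9}$. The right side tends to zero, because $m$ is finite and gaps of different levels are disjoint. Hence $d<2/5$.

(b) Given $\varepsilon>0$, choose finitely many disjoint intervals carrying at least half of the mass, so short that $\rho[J_n]\le\varepsilon\psi(|J_n|)$. The sum in (3.2) is then at least $\varepsilon^{-1/3}\rho(T)/2$.

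(c) Use the Cantor construction with intervals of length $l_k=T\exp(1-2^{k/\beta})$ at level $k$, each of mass $2^{-k}$. This is possible because $l_{k+1}\le l_k/e$. Since $\psi(l_k)=2^{-k/\beta}$, the series in Theorem 3.2(b) converges. An interval with $l_{k+1}<|J|\le l_k$ meets at most two intervals of level $k$. Hence $\rho[J]\le2^{1-k}\le4\psi(|J|)^\beta$. □

The obstruction also occurs for continuously differentiable clocks, although all of them satisfy the criterion of Theorem 2.3(b).

**Proposition 3.4.** *Every clock of class $C^{1,1/2}$ admits dominated Lipschitz reductions. There is a clock with $\dot\rho\ge1$, of class $C^{1,\beta}$ for every $\beta<1/2$, for which the friction pair has no Lipschitz reduction.*

*Proof.* For the first assertion, take $\nu(t)=Mt$ with $M=1+\max\dot\rho$, and apply Lemma 2.1 to the profiles $(\dot\rho/M,0)$ and $(1/M,0)$.

For the second, put $n_k=4^{k^2}$ and use the Weierstrass-type series

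$$\dot\rho(t)=2+\sum_{k\ge1}k\,n_k^{-1/2}\cos(2\pi n_kt).$$

It has the stated regularity, since $\sum kn_k^{\beta-1/2}<\infty$ for $\beta<1/2$.

Suppose that a Lipschitz reduction exists. At Lebesgue-almost every point, $\theta_2>0$, $\theta_1=\dot\rho\,\theta_2$, $L_*$ is finite, and $\sigma$ is differentiable. Hence there are $N$ and a set $E\subset S$ with $|E|>0$ such that, for $s\in E$ and $t\in I$,

$$\theta_1(s)=\dot\rho(s)\theta_2(s),\qquad\theta_2(s)\ge1/N,\qquad L_*(s)\le N,\qquad\sigma_{s,t}\le N|t-s|.$$

By (2.5), both $\theta_i$ are $1/2$-Hölder on $E$. So is their quotient $\dot\rho$.

Put $\delta_k=1/(2n_k)$. Continuity of translations in $L^1$ gives $|E\setminus(E-\delta_k)|\to0$. Averaging of periodic functions gives $|\{t\in E:\cos(2\pi n_kt)\ge1/2\}|\to|E|/3$. For large $k$ we can therefore find $t$ with $t,t+\delta_k\in E$ and $\cos(2\pi n_kt)\ge1/2$. The terms of index greater than $k$ are $\delta_k$-periodic, so

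$$\dot\rho(t)-\dot\rho(t+\delta_k)\ge kn_k^{-1/2}-\frac\pi{n_k}\sum_{j<k}jn_j^{1/2}=(1-o(1))\,k\sqrt{2\delta_k}.$$

This contradicts the Hölder bound on $E$. □

**Remark 3.5.** Theorem 3.2 characterizes the sets $K$ all of whose clocks admit the given kind of reduction. For an individual singular clock, we have shown only that (3.1) and (3.2) are necessary. Reductions that enlarge the state space are not addressed here.

## References

1. N. Abdi and S. Saïdi, *On a control dynamical system with maximal monotone operators*, Khayyam J. Math. **10** (2024), no. 1, 176–203.
2. D. Azzam-Laouir, *A measure differential inclusion involving time-dependent maximal monotone operators*, arXiv:2103.07376.
3. D. Azzam-Laouir, C. Castaing and M.D.P. Monteiro Marques, *Perturbed evolution problems with continuous bounded variation in time and applications*, Set-Valued Var. Anal. **26** (2018), no. 3, 693–728.
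4. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
5. M.K. Camlibel, L. Iannelli and A. Tanwani, *Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators*, arXiv:1903.10803.
6. P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal. **5** (1996), 403–415.
7. A. Jourani and M. Torres-Valdebenito, *Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications*, arXiv:2609.27414.
8. M. Kunze and M.D.P. Monteiro Marques, *BV solutions to evolution problems with time-dependent domains*, Set-Valued Anal. **5** (1997), 57–72.
9. A.A. Vladimirov, *Nonstationary dissipative evolution equations in a Hilbert space*, Nonlinear Anal. **17** (1991), no. 6, 499–518.
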